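# How Close Can VAE Come to an Isometric Embedding? A Square-Root Law for an Open Dense Set of Planar Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Nakagawa, Kato and Suzuki argue that a β-VAE with small β is a rescaled isometric embedding and is rate-distortion optimal. We determine, up to a logarithm, how accurate this description can be for planar data with squared error. We consider smooth positive densities that are standard Gaussian outside a compact set, with distance given by the supremum norm and the H¹ seminorm of the log-ratio. For an open dense set of these densities and all small β, every VAE with a standard normal prior and a diagonal Gaussian posterior misses the rate-distortion optimum by at least c√β nats. This holds for all measurable encoders and decoders, uniformly in the latent dimension. For every density in the class, a piecewise smooth VAE with two latents achieves O(√β log^{3/2}(1/β)), while a full covariance or a free prior achieves O(β). The obstruction comes from the curvature of the metric p|dx|², where p is the density.

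## 1 Introduction

The variational autoencoder (VAE) of Kingma & Welling (2014) is usually trained with a standard normal prior and a diagonal Gaussian posterior. Several studies ask what these choices cost when the noise is small. Dai & Wipf (2019) showed that the variational gap and the density error can vanish together. However, their theorem allows a full posterior covariance. Rolínek et al. (2019) found that a diagonal covariance favours orthogonal decoder Jacobians, and Reizinger et al. (2022) identified the limiting penalty for non-orthogonality. However, a limit for a fixed decoder does not control the optimum, because the best decoder may become rough as the noise decreases.

Nakagawa et al. (2021) give a quantitative picture of the optimum. They expand the objective and minimize it at each data point. This yields a scaled isometry, a formula for the data density, and rate-distortion optimality. It leaves open whether the pointwise minimizers fit together into one encoder, and what is lost if they do not. We answer these questions for squared error and a class 𝒫 of smooth planar densities with Gaussian tails.

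1. We give a sufficient condition on the density under which every VAE loses at least c√β nats for small β (Theorem 1). It holds on an open dense subset of 𝒫, in the metric (3) below (Theorem 2).

2. We show that every density in 𝒫 admits a loss of O(√β log^{3/2}(1/β)) (Theorem 3). Thus the exponent 1/2 is sharp.

3. On the open dense subset, we draw three consequences.

   (a) The loss needs both standard choices. Freeing either the covariance or the prior reduces it to O(β).

   (b) At small distortion 𝖣, every VAE exceeds Shannon's rate by at least c√𝖣.

   (c) Near the optimum, the isometry relations have root-mean-square error β^{1/4}, up to a logarithm, on a fixed compact set.

## 2 Variational autoencoder

Let p be a smooth positive density on ℝ² with finite entropy H(X). Write γₙ for the standard normal density on ℝⁿ, φ = γ₁, and Φ for the normal distribution function. Put
$$\varepsilon=\sqrt{\beta/2},\qquad \ell=\tfrac12\log p .$$

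A VAE consists of a latent dimension n and Borel maps μ: ℝ²→ℝⁿ, σ: ℝ²→(0,∞)ⁿ and f: ℝⁿ→ℝ². Its posterior is $q_x=\mathcal N(\mu(x),\operatorname{diag}\sigma(x)^2)$. The β-VAE objective (Higgins et al., 2017) is the mean of
$$L_x=E_{z\sim q_x}|x-f(z)|^2+\beta D_{\rm KL}(q_x\|\gamma_n).$$

Nakagawa et al. predict $L_x\simeq-\beta\log(\pi\beta p(x))$ at the optimum. We call the mean error of this prediction the *gap*:
$$\mathcal G=E_{x\sim p}\big[L_x/\beta+\log(\pi\beta p(x))\big]=D_{\rm KL}(Q\|P),\tag{1}$$
where
$$Q(x,z)=p(x)q_x(z),\qquad P(x,z)=\gamma_n(z)\,(\pi\beta)^{-1}e^{-|x-f(z)|^2/\beta}.$$
If 𝖣 is the mean squared error and 𝖱 is the mean KL term, then
$$\mathcal G=\mathsf D/\beta+\mathsf R-H(X)+\log(\pi\beta).\tag{2}$$
Thus 𝒢 is the excess over the Shannon lower bound in Lagrangian form. Let 𝒢\*(p,β) be its infimum over all n, μ, σ and f.

Let 𝒫 be the set of smooth positive probability densities that equal γ₂ outside some compact set, with the metric
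$$d(p,p')=\|\log(p/p')\|_\infty+\|\nabla\log(p/p')\|_{L^2(\mathbb R^2)}.\tag{3}$$

Constants c, C > 0 may depend on p and on fixed auxiliary objects. They never depend on β, on n, or on the VAE.

## 3 Isometric embedding

Theorem 2 of Nakagawa et al. states that the forms $\varepsilon\,d\mu_j/\sigma_j$ of the informative latents are orthonormal. Their Proposition 1 recovers p from the product of the numbers $\sigma_j\varphi(\mu_j)$. We measure the error in these relations by finite differences, so that no smoothness is needed.

Let S = {−1,0,1}² and J(x) = {j : σ_j(x) < 1/2}. Suppose that J(x) has two elements and that J(x+εv) = J(x) for all v ∈ S. The *defect* def(x) is the infimum of the δ ∈ (0,1) for which some orthonormal basis $(u_j)_{j\in J(x)}$ of ℝ² satisfies, for all j ∈ J(x) and v ∈ S,
$$\left|\frac{\mu_j(x+\varepsilon v)-\mu_j(x)}{\sigma_j(x)}-u_j\cdot v\right|\le\delta,\tag{4a}$$
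$$\left|\log\frac{\prod_{k\in J(x)}\sigma_k(x)\varphi(\mu_k(x))}{\varepsilon^2p(x)}\right|\le\delta,\tag{4b}$$
$$\sigma_j(x)^2+|\mu_j(x)|\sigma_j(x)\le\delta.\tag{4c}$$
If the supposition fails or no such δ exists, we set def(x) = 1. The three conditions express isometry, the density formula, and small posterior variance.

For a smooth encoder with two latents, the limiting relations are $\sigma_j=\varepsilon|\nabla\mu_j|$ and
$$\nabla\mu_1\cdot\nabla\mu_2=0,\qquad \gamma_2(\mu)\,|\det D\mu|=p.\tag{5}$$
By Taylor's formula, a C² solution of (5) has defect O(ε) on compact sets.

## 4 Limits of VAE as a scaled isometric embedding

We first describe the obstruction. We then derive the lower bound, the upper bound, and their consequences.

### 4.1 An obstruction to global isometry

For an integer m ≥ 2 and a complex function g, put
$$\mathcal Dg=\nabla g-g\,(\nabla\ell+im\nabla^\perp\ell),\qquad\nabla^\perp=(-\partial_2,\partial_1).$$

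**Definition.** The density p is *obstructed* if some integer m ≥ 2 and some $g\in C_c^\infty(\mathbb R^2;\mathbb C)$ satisfy
$$\frac m\pi\iint\frac{|g(x)|\,|\mathcal Dg(y)|}{|x-y|}\,dx\,dy<\int|g|^2.\tag{6}$$

The idea is as follows. From a solution of (5), we can build a compactly supported complex one-form whose Jacobian is m|g|² and whose curl is at most √2 m|𝒟g|. A closed compactly supported form has total Jacobian zero, and (6) says that our form is too close to being closed. For an approximate solution, each cell of side ε adds a curl of order at most ε·def². Hence ∫def² must be at least of order ε.

The equation 𝒟g = 0 has a nowhere vanishing solution on a region when the metric p|dx|² is flat there and each loop encloses a total curvature in (2π/m)ℤ. This will supply obstructed densities.

### 4.2 Theoretical derivation of the lower bound

**Lemma 1. The exact objective controls the defect:**
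For every compact K, every ε ≤ 1 and every VAE,
$$\int_K\operatorname{def}(x)^2dx\le C(\mathcal G+\varepsilon^2).$$

**Proof:** Appendix A gives the details. Where Q is close to P, the decoder is close to a log-ratio of two Gaussian posteriors, which is a polynomial. Its Hermite coefficients give (4), with constants independent of n.

**Lemma 2. The defect cannot be small:**
Let (m,g) satisfy (6), and let K be the closed 1-neighbourhood of supp g. For small ε, every encoder satisfies
$$\int_K\operatorname{def}(x)^2dx\ge c\,\varepsilon.$$

**Proof:** Appendix B carries out the argument of Section 4.1 on a triangulation of mesh ε.

**Theorem 1. Square-root lower bound:**
If p is obstructed, there are c, β₀ > 0 such that
$$\mathcal G^*(p,\beta)\ge c\sqrt\beta\qquad(0<\beta\le\beta_0).$$

**Proof:** Lemmas 1 and 2 give cε ≤ C(𝒢+ε²) for every VAE. ∎

**Theorem 2. Obstructed densities are open and dense:**
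The obstructed members of 𝒫 form an open dense subset of (𝒫,d).

**Proof:** Fix m and g. The potential ∫|g(x)|/|x−y| dx is bounded in y. So the left side of (6) depends continuously on ∇ℓ ∈ L²(supp g), which proves openness. For density, we concentrate the curvature in small discs and round each amount to a multiple of 2π/m. Appendix C gives the estimates. ∎

**Remark 1:** Some exceptions are necessary. For p = γ₂ and ε < 1, the decoder $f(z)=\sqrt{1-\varepsilon^2}\,z$ with its exact posterior has gap zero. Theorem 2 shows that an arbitrarily small uniform relative perturbation of γ₂ can force a gap of at least c√β.

### 4.3 Sharpness of the exponent

**Lemma 3. Local solvability:**
Every point has a neighbourhood with a smooth chart V satisfying ∇V₁·∇V₂ = 0 and det DV = p.

**Proof:** For an angle θ, write
$$\alpha_1=\cos\theta\,dx_1+\sin\theta\,dx_2,\qquad\alpha_2=-\sin\theta\,dx_1+\cos\theta\,dx_2.\tag{7}$$
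We seek functions s and θ for which $e^{\ell+s}\alpha_1$ and $e^{\ell-s}\alpha_2$ are closed. Since dα₁ = dθ∧α₂ and dα₂ = −dθ∧α₁, this is equivalent to
$$d(s\pm\theta)\wedge(\alpha_1\pm\alpha_2)=-d\ell\wedge(\alpha_1\mp\alpha_2).$$
Near θ = 0, these equations read
$$\partial_2(s\pm\theta)=\Lambda_\pm(\theta)\,\partial_1(s\pm\theta)+F_\pm(x,\theta)$$
with smooth real coefficients. The system is diagonal, hence symmetric hyperbolic. Such a quasilinear system has a smooth local solution for smooth Cauchy data (Taylor, 2011, Chapter 16). Take s = θ = 0 on the horizontal line through the point, and let V₁, V₂ be local potentials of the two forms. ∎

**Theorem 3. Upper bound:**
For every p ∈ 𝒫 and small β, there is a piecewise smooth VAE with n = 2 and
$$\mathcal G\le C\sqrt\beta\,\log^{3/2}(1/\beta).$$

**Proof:** We cut the images of the local charts into dyadic squares, pack them into the latent space, and shrink the posterior near the cuts. Appendix D gives the details.

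### 4.4 Quantitative consequences

The following comparison is elementary. Its first part adds a rate to the construction of Dai & Wipf (2019). Its second part uses a constant posterior variance and a free prior, as in Kato et al. (2020).

**Proposition 1. Either relaxation removes the obstruction:**
Let p ∈ 𝒫. If full posterior covariances are allowed, or if the prior is arbitrary, the optimal gap is O(β).

**Proof:** Write p − γ₂ = div Y with Y smooth and compactly supported. As in Moser (1965), the flow of Y/((1−t)p+tγ₂), for 0 ≤ t ≤ 1, gives a diffeomorphism μ with γ₂(μ) det Dμ = p. It is the identity outside a compact set.

Take f = μ⁻¹ and covariance ε²DμDμᵀ. The KL term is −log(2πeε²p(x)) + O(ε²). The squared error has mean 2ε² + O(ε⁴), because odd Gaussian moments vanish. Both estimates are uniform in x, so 𝒢 = O(ε²).

For the second part, take the prior p, μ = f = id and σ₁ = σ₂ = ε. With w standard normal, the gap is E[log p(x) − log p(x+εw)]. This is O(ε²), since log p has bounded Hessian. ∎

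**Proposition 2. Distance from rate-distortion optimality:**
Let p ∈ 𝒫 be obstructed, with Shannon rate-distortion function R_p. Every VAE with sufficiently small 𝖣 > 0 satisfies
$$\mathsf R\ge R_p(\mathsf D)+c\sqrt{\mathsf D}.$$

**Proof:** Apply Theorem 1 and (2) with β = 𝖣. This gives 𝖱 ≥ H(X) − log(πe𝖣) + c√𝖣. The second construction in Proposition 1 has distortion exactly 𝖣, and its mean KL term bounds its mutual information. Hence R_p(𝖣) ≤ H(X) − log(πe𝖣) + C𝖣. ∎

**Proposition 3. Accuracy of the isometric description:**
Let p ∈ 𝒫 be obstructed, and take K from Lemma 2. For small β, every VAE with 𝒢 ≤ 2𝒢\*(p,β) satisfies
$$c\beta^{1/4}\le\|\operatorname{def}\|_{L^2(K)}\le C\beta^{1/4}\log^{3/4}(1/\beta).$$

**Proof:** Combine Lemmas 1 and 2 with Theorem 3. ∎

## 5 An explicit example

The obstruction also occurs for a simple formula. Identify x with ζ = x₁+ix₂.

**Proposition 4. A real-analytic obstructed density:**
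For all sufficiently small a > 0, the density
$$p_a(\zeta)\propto\big(|\zeta^3-1|^2+a^2\big)^{-1/2}$$
is obstructed.

**Proof:** First take a = 0 and m = 2. Let ξ be a standard cutoff that removes discs of radius ρ around the cube roots of unity and the region |ζ| > 1/ρ. Put
$$g=\xi\,|\zeta^3-1|^{1/2}/(\zeta^3-1).$$
The Cauchy–Riemann equations give $|\mathcal Dg|=|\nabla\xi|\,|\zeta^3-1|^{-1/2}$, so ∫|𝒟g| = O(√ρ).

The function $|\zeta^3-1|^{-1/2}$ lies in $L^{3/2}\cap L^3$, so its convolution with 1/|ζ| is bounded. Thus the left side of (6) tends to zero with ρ, while the right side has a positive limit. Fix ρ so that (6) holds. As a → 0, ∇log p_a converges uniformly on supp g, so (6) persists. ∎

At a = 0, the metric p|dx|² is that of a tetrahedron, with four cone points of angle π. The tails play no role, since (6) involves only ∇log p on supp g. They can be modified to give a member of 𝒫.

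## 6 Relation with previous studies

Lemma 1 and Theorem 3 confirm the local relations of Nakagawa et al. (2021) in mean square on compact sets, for near-optimal VAEs on 𝒫. Lemma 2 limits their accuracy. In particular, for an obstructed density, (5) is solvable near every point but has no global C² solution, since such a solution would have ∫_K def² = O(ε²).

Those authors also suggest that a curved data manifold fragments the features at small β. Our data space is flat and contractible. The curvature that matters here is that of p|dx|², because (5) involves only angles and probability mass.

The closest rigorous results on the objective are those of Dai & Wipf (2019) and Reizinger et al. (2022). Neither gives a positive lower bound over all decoders. Theorem 3 shows that on 𝒫 a diagonal posterior suffices for a vanishing gap, and Theorem 1 shows how slowly the gap can be forced to vanish. Kalinin (2026) studies latent walls and cuts, mainly for data made of discrete prototypes.

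Several ingredients come from continuum mechanics. For constant p, the charts of Lemma 3 are Sadowsky's orthogonal equiareal patterns from plane plasticity (see Hlaváč & Marvan, 2012). The plasticity equations have infinitely many conservation laws (Senashov & Vinogradov, 1988), and the form ω in Appendix B is a law of this kind. Its potentials have constant principal stretches. Gevirtz (2000) classifies such maps of the plane with isolated singularities.

Bounding a wall energy by a conservation law with quadratic production is the entropy method of Jin & Kohn (2000) and DeSimone et al. (2001). Our final step is a div–curl argument in the sense of Murat and Tartar. The present paper adds the criterion (6), its density, and the resulting bounds on the optimum of the exact VAE objective.

## 7 Conclusion

On an open dense subset of 𝒫, the optimal gap of the standard VAE is β^{1/2+o(1)}, whereas a full covariance or a free prior gives O(β). Larger networks and more latents cannot improve the exponent.

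The constants depend on p and may be very small. We do not know whether the logarithm is necessary. We make no claim about density in the C² topology or about data of dimension three or more.

## A Proof of Lemma 1: From the objective to the defect

Auxiliary notation is local to each appendix. Put
$$\mathfrak h(x)=p(x)^{-1}\int\big(\sqrt{Q(x,z)}-\sqrt{P(x,z)}\big)^2dz.$$
KL divergence dominates squared Hellinger distance, so ∫p𝔥 ≤ 𝒢. Fix x ∈ K and set
$$\delta^2=\varepsilon^2+\sum_{v\in S}\mathfrak h(x+\varepsilon v).$$
Since p is bounded below near K, it suffices to prove def(x) ≤ Cδ. Since def ≤ 1, we may assume that δ is below a small constant.

**Step 1: An event on which all log-ratios are small.** Define
$$Q_v=\frac{Q(x+\varepsilon v,\cdot)}{p(x)},\quad P_v=\frac{P(x+\varepsilon v,\cdot)}{p(x)},\quad r_v=\log\frac{Q_v}{P_v},\quad F=\frac{f-x}{\varepsilon}.$$
Then Q₀ = q_x, and
$$P_v=P_0e^{F\cdot v-|v|^2/2},\qquad\int(\sqrt{Q_v}-\sqrt{P_v})^2\le2\delta^2,\qquad\int P_v\le4.$$
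Summing over the four corners of S gives $\int P_0e^{|F|}\le16e$. Also ‖Q₀−P₀‖₁ ≤ 3δ and Q₀(|r₀|>1) ≤ Cδ². So the event {|F| ≤ 10, |r₀| ≤ 1} has Q₀-probability at least 3/4.

On this event Q₀ ≤ CP_v, so the integral of $Q_0(e^{r_v/2}-1)^2$ over it is O(δ²). By Markov's inequality, there is an event Ω with q_x(Ω) ≥ 1/2 on which |F| ≤ 10 and r_v = O(δ) for all v ∈ S.

**Step 2: Replacing the decoder by a polynomial.** Write z_j = μ_j+σ_jw_j, with parameters evaluated at x, so that w is standard normal under q_x. Define the polynomials
$$\Psi_v=\log\frac{q_{x+\varepsilon v}}{q_x}+\frac{|v|^2}2,\qquad\Psi=(\Psi_{(1,0)},\Psi_{(0,1)}),$$
$$Y=\log\frac{q_x}{\gamma_n}+\log(2\pi\varepsilon^2p(x))+\frac{|\Psi|^2}2.$$
We have r_v − r₀ = Ψ_v − F·v + O(ε) and Y − r₀ = (|Ψ|²−|F|²)/2. Hence, on Ω,
$$\Psi=O(1),\qquad\Psi_v-\Psi\cdot v=O(\delta),\qquad Y=O(\delta).\tag{8}$$

The inequality of Carbery & Wright (2001) states that a nonzero polynomial Z of degree at most k in a standard Gaussian vector satisfies $\Pr(|Z|\le t\|Z\|_2)\le Ckt^{1/k}$, with an absolute constant C. Our polynomials have degree at most four and q_x(Ω) ≥ 1/2. Therefore (8) also holds in L², uniformly in n.

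**Step 3: Hermite coefficients.** Both posteriors in Ψ_v are diagonal, so
$$\Psi=\bar\Psi+\sum_j\big(b_jw_j+d_j(w_j^2-1)\big),\qquad\bar\Psi,b_j,d_j\in\mathbb R^2.$$
Moreover,
$$\log\frac{q_x}{\gamma_n}=D_{\rm KL}(q_x\|\gamma_n)+\sum_j\Big(\mu_j\sigma_jw_j+\tfrac12(\sigma_j^2-1)(w_j^2-1)\Big).$$
Below, ‖·‖ is the Euclidean norm over j. By (8), ‖b‖ = O(1). The Hermite components of Y of degree four, of degree three, and of mixed degree two give
$$\sum_{j,k}(d_j\cdot d_k)^2+\sum_{j,k}(b_j\cdot d_k)^2+\sum_{j\ne k}(b_j\cdot b_k)^2=O(\delta^2).\tag{9}$$
The first sum is the squared Frobenius norm of the 2×2 matrix ∑d_jd_jᵀ, whose trace is ‖d‖². Thus η := δ+‖d‖ is O(√δ).

Fix v, and put τ_j = σ_j(x+εv)/σ_j and ν_j = (μ_j(x+εv)−μ_j)/σ_j. Then
$$\Psi_v=\frac{|v|^2}2+\sum_j\left[\frac{1-\tau_j^{-2}}2(w_j^2-1)+\frac{\nu_j}{\tau_j^2}w_j-\log\tau_j-\frac{\tau_j^{-2}-1}2-\frac{\nu_j^2}{2\tau_j^2}\right].$$
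Compare this with Ψ·v in degrees two, one and zero. With B = ∑b_jb_jᵀ, we obtain
$$\|\tau-1\|=O(\eta),\quad\|\nu-b\cdot v\|=O(\eta),\quad\tfrac12v^{\mathsf T}(I-B)v=\bar\Psi\cdot v+O(\eta).\tag{10}$$
Letting v range over S gives $\bar\Psi=O(\eta)$ and B = I+O(η). The second sum in (9) equals ∑d_kᵀBd_k ≥ ‖d‖²/2. So in fact η = O(δ).

The remaining Hermite components of Y now give
$$\big\|\sigma^2-1+|b|^2\big\|+\|\mu\sigma\|=O(\delta),\tag{11}$$
$$D_{\rm KL}(q_x\|\gamma_n)+\log(2\pi\varepsilon^2p(x))+1=O(\delta),\tag{12}$$
where the operations in (11) are taken for each j.

**Step 4: Exactly two latents are informative.** For each j,
$$\sum_{k\ne j}(b_j\cdot b_k)^2=b_j^{\mathsf T}Bb_j-|b_j|^4=|b_j|^2\big(1+O(\delta)-|b_j|^2\big).$$
By (9), the indices with |b_j|² ≤ 1/2 contribute O(δ²) to tr B. Every other index has |b_j|² = 1+O(δ). Since tr B = 2+O(δ), there are exactly two of the latter. By (9), their vectors lie within O(δ) of an orthonormal basis.

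By (11), these two indices satisfy (4c) with error O(δ), and the other indices together satisfy ‖σ²−1‖+‖μ‖ = O(δ). So the two indices form J(x). By (10), they also form J(x+εv) and satisfy (4a) with error O(δ). The other indices contribute O(δ²) to the KL term, so (12) gives (4b) with error O(δ). Hence def(x) ≤ Cδ. ∎

## B Proof of Lemma 2: A discrete conservation law

**Step 1: Triangulation.** By averaging over translations, choose a translate Λ of εℤ² such that
$$\mathcal E:=\varepsilon^2\sum_{x\in\Lambda\cap K}(\operatorname{def}(x)+\varepsilon)^2\le\int_K(\operatorname{def}+\varepsilon)^2.\tag{13}$$
Split the lattice squares along parallel diagonals, and keep the closed triangles that meet supp g. Let δ_T be the maximum of def+ε over the vertices of T. Then
$$\varepsilon^2\sum_T\delta_T^2\le6\mathcal E,\qquad\varepsilon^2\sum_T\delta_T\le C\sqrt{\mathcal E}.$$
Call T *good* if δ_T < δ₀, a small constant. At each vertex x of a good triangle, fix a basis satisfying (4) with δ = def(x)+ε.

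On a good triangle, J is the same at all vertices. For j ∈ J, let U_j be the affine interpolant of Φ(μ_j). At a vertex x, put a_j = σ_jφ(μ_j)/ε. The identity
$$\Phi(\mu_j+\sigma_j\nu)-\Phi(\mu_j)=\varepsilon a_j\int_0^\nu e^{-\mu_j\sigma_jy-\sigma_j^2y^2/2}dy$$
and (4) give
$$\nabla U_j=a_j(u_j+O(\delta_T)),\qquad\prod_{j\in J}a_j=p(x)e^{O(\delta_T)}.$$

Label the two indices 1 and 2 so that dU₁∧dU₂ is positive. With the notation (7), there are unique constants λ, s, t ∈ ℝ and θ ∈ ℝ/2πℤ such that, on T,
$$dU_1=e^{\lambda+s}(\alpha_1+t\alpha_2),\qquad dU_2=e^{\lambda-s}\alpha_2.$$
They satisfy
$$(\lambda,s,\theta,t)=\big(\ell(x),\tfrac12\log(a_1/a_2),\arg u_1,0\big)+O(\delta_T).\tag{14}$$

Suppose that good triangles T and T′ share an edge, and put δ = δ_T+δ_{T′}. Using a common vertex, we see that their labels agree and that the jumps [λ], [s], [θ], [t] are O(δ). Each dU_j takes the same value on the unit tangent of the edge from both sides. Divide these two equalities by $e^{\lambda\pm s}$ and expand. On that tangent,
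$$\begin{aligned}X_1&:=([\lambda]+[s])\alpha_1+([\theta]+[t])\alpha_2=O(\delta^2),\\X_2&:=([\lambda]-[s])\alpha_2-[\theta]\alpha_1=O(\delta^2).\end{aligned}\tag{15}$$

**Step 2: The conserved form.** Put
$$\kappa=\sqrt{m^2-1},\qquad A=1+i\kappa,\qquad\chi=e^{i(m\theta+\kappa s)}.$$
The phase χ is well defined because m is an integer. It has modulus one, so we need no bound on s. On each good triangle, define
$$\omega=\chi(A\alpha_1+im\alpha_2),\qquad\omega_1=\kappa\chi(iA\alpha_1+m\alpha_2),\qquad\omega_2=i\kappa A\chi\alpha_2,$$
$$\tilde\omega(y)=\omega+(\lambda-\ell(y))\,\omega_1+t\,\omega_2.$$
By (14), $\tilde\omega=\omega+O(\delta_T)$. Also
$$|\omega|=\sqrt2\,m,\qquad\operatorname{Re}(g\omega)\wedge\operatorname{Im}(g\omega)=m|g|^2\,dx_1\wedge dx_2.\tag{16}$$

Across an edge between good triangles, $\chi^{-1}[\tilde\omega]$ equals, up to O(δ²),
$$i(m[\theta]+\kappa[s])(A\alpha_1+im\alpha_2)+[\theta](A\alpha_2-im\alpha_1)+\kappa[\lambda](iA\alpha_1+m\alpha_2)+i\kappa A[t]\alpha_2.$$
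Since A−m² = iκA and im(A−1) = −κm, this expression is exactly iκA X₁+κm X₂. By (15), the tangential jump of $\tilde\omega$ is O(δ²).

Let ∗ be the Hodge star, so that ∗α₁ = α₂ and ∗α₂ = −α₁. The same two identities give ω₁ = ω − im∗ω. Inside a good triangle, therefore,
$$d\tilde\omega=-d\ell\wedge\omega_1=-(d\ell+im*d\ell)\wedge\omega.$$
Identifying vectors with one-forms, we get
$$d(g\tilde\omega)=\mathcal Dg\wedge\omega+O(\delta_T).$$

Let W = $g\tilde\omega$ on good triangles and W = 0 elsewhere. Its jump across an edge of a bad triangle T is O(1), which is O(δ_T²) because δ_T ≥ δ₀. On the edges of discarded triangles, g vanishes. Thus dW is a finite measure, and
$$|dW|\le\sqrt2\,m|\mathcal Dg|\,dy+\varrho,\tag{17}$$
where the positive measure ϱ has mass at most
$$C\sum_T(\varepsilon^2\delta_T+\varepsilon\delta_T^2)\le C\big(\sqrt{\mathcal E}+\mathcal E/\varepsilon\big).$$

**Step 3: The total Jacobian.** Decompose W = W₀+W₁ in L²(ℝ²), with W₀ closed and W₁ co-closed. The Biot–Savart formula gives
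$$|W_1(x)|\le\frac1{2\pi}\int\frac{|dW|(dy)}{|x-y|}.$$
The wedge of two closed L² forms has integral zero, by Plancherel's theorem, since their Fourier transforms are parallel. The same holds for two co-closed forms. Hence
$$\int\operatorname{Re}W\wedge\operatorname{Im}W=\int\big(\operatorname{Re}W\wedge\operatorname{Im}W_1+\operatorname{Re}W_1\wedge\operatorname{Im}W\big)\le\int|W||W_1|.$$

Insert (16) and (17). The bad triangles have total area O(√ℰ), and W differs from gω on the good ones by O(√ℰ) in L¹. The convolutions of |W| and |𝒟g| with 1/|x| are uniformly bounded. We obtain
$$m\int|g|^2\le\frac{m^2}\pi\iint\frac{|g(x)||\mathcal Dg(y)|}{|x-y|}\,dx\,dy+C\big(\sqrt{\mathcal E}+\mathcal E/\varepsilon\big).$$
By (6), √ℰ+ℰ/ε ≥ c, so ℰ ≥ cε with a smaller c. By (13), ℰ ≤ 2∫_K def² + Cε², and the lemma follows. ∎

## C Proof of Theorem 2: Density of the obstruction

Fix p₀ ∈ 𝒫 and put ℓ₀ = ½ log p₀. Its Laplacian Δℓ₀ is bounded. Constants in this appendix do not depend on the large integer m. Put
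$$h=m^{-1/4},\qquad\rho=m^{-2},$$
and let R ∈ [log m, log m+1] be a multiple of h.

**Step 1: Concentrating the curvature.** Divide [−R,R]² into M = O(m^{1/2}log²m) squares I of side h, with centres x_I. Let c_I be a nearest point of (2π/m)ℤ to ∫_IΔℓ₀. Then |c_I| ≤ Ch².

Let η_ρ be a standard mollifier supported in the disc B_ρ, and let N(x) = (2π)⁻¹log|x|. Define
$$\psi=\sum_I\psi_I,\qquad\psi_I=N*\big(c_I\eta_\rho(\cdot-x_I)-\mathbf 1_I\Delta\ell_0\big).$$
On (−R,R)², the function ψ is smooth and
$$\Delta(\ell_0+\psi)=\sum_Ic_I\,\eta_\rho(\cdot-x_I).\tag{18}$$

Let x ∈ B_R and r = |x−x_I|. For r ≤ 2h, direct integration gives
$$|\psi_I|\le Ch^2\log m,\qquad|\nabla\psi_I|\le\frac{Ch^2}{r+\rho}.$$
The source of ψ_I has total variation O(h²) and total mass O(1/m). So for r > 2h,
$$|\psi_I|\le C\Big(\frac{h^3}r+\frac{\log m}m\Big),\qquad|\nabla\psi_I|\le C\Big(\frac{h^3}{r^2}+\frac1{mr}\Big).$$
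At each x, only boundedly many squares have r ≤ 2h. Over the others, ∑1/r ≤ CR/h² and ∑1/r² ≤ Ch⁻²log m. The near terms of the gradient have total squared L² norm O(Mh⁴log m). Therefore
$$\sup_{B_R}|\psi|+\|\nabla\psi\|_{L^2(B_R)}\le Cm^{-1/4}\log^2m.\tag{19}$$

Take a smooth cutoff 0 ≤ ξ₀ ≤ 1 with bounded gradient, equal to one on B_{R−2} and supported in B_{R−1}. Put
$$p=p_0\exp\big(2\xi_0(\psi+a)\big).$$
By the intermediate value theorem, some constant a with |a| ≤ sup_{B_R}|ψ| makes ∫p = 1. Then p ∈ 𝒫, and (19) gives d(p,p₀) → 0 as m → ∞. In particular, p ≤ Cγ₂.

**Step 2: Verifying (6).** Remove from (−R,R)² the closed discs of radius ρ around the x_I. By (18), the form m∗d(ℓ₀+ψ) is closed on what remains. Its periods are generated by the numbers mc_I ∈ 2πℤ. Thus
$$u=\exp\Big(im\int*d(\ell_0+\psi)\Big)$$
is single-valued there.

Let 0 ≤ ξ ≤ 1 be a standard cutoff, supported in B_{R−2} minus these discs, and equal to one on B_{R−3} outside the discs of radius 2ρ. Put g = ξ√p u. On supp ξ we have ℓ = ℓ₀+ψ+a, so |𝒟g| = √p |∇ξ|. Hence
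$$\int|\mathcal Dg|\le C\big(M\rho+Re^{-(R-3)^2/4}\big)=o(1/m).$$
Since |g| ≤ C√γ₂, the potential ∫|g(x)|/|x−y| dx is bounded uniformly in y and m. So the left side of (6) tends to zero, while ∫|g|² → 1. Thus p is obstructed for large m. ∎

## D Proof of Theorem 3: Construction of the VAE

**Step 1: Cutting and packing.** Choose K = [−R,R]² with p = γ₂ outside K. Put b = Φ(R)−Φ(−R), so that ∫_K p = b². By Lemma 3, we can divide K into finitely many closed squares, each contained in the domain of a chart. The images of their interiors have piecewise smooth boundaries and total area b².

In each image, select the maximal open dyadic squares among those with sides b2^{−k} ≥ ε, k ≥ 0. A selected square of side r < b lies within 3r of the boundary of the image. So there are O(1/r) selected squares of side r. Their total perimeter is O(log(1/ε)), and the uncovered area is O(ε).

The selected squares have total area at most b². Placing them in order of decreasing size, we can translate them to disjoint dyadic subsquares of (Φ(−R),Φ(R))². Now apply Φ⁻¹ to each coordinate. This gives disjoint cells Ω_i ⊂ K, disjoint open rectangles Z_i ⊂ K, and diffeomorphisms μ: Ω_i→Z_i satisfying (5). These maps and their inverses have first and second derivatives bounded uniformly in i and ε.

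Reserve the latent square Z\* = [R+1,R+1+ε]×[0,ε]. Add the exterior cell Ω₀ = Z₀ = ℝ²∖(K∪Z\*), with μ = id. The points outside all cells have probability O(ε) and lie in K′ = [−R−2,R+2]².

Define f = μ⁻¹ on each Z_i. On Z\*, let f be the homothety onto 2K′. Elsewhere put f = 0. Then |f(z)−z| ≤ C everywhere.

**Step 2: Points in a cell.** For x ∈ Ω_i, put
$$r=\operatorname{dist}(\mu(x),\partial Z_i),\qquad w=M\varepsilon\sqrt{\log(1/\varepsilon)},\qquad\tau=\min(1,r/w),$$
and take σ_j = τε|∇μ_j|. For a large constant M, the event |z−μ(x)| ≥ r has probability at most ε⁸. Since |x−f(z)| ≤ C+|z−μ(x)|, this event contributes O(ε⁴) to the squared error.

On its complement, Taylor's formula applies to f. Orthogonality gives |∂_jf| = 1/|∇μ_j|, so
$$E|x-f(z)|^2\le2\varepsilon^2+C\varepsilon^3.$$
By (5), σ₁σ₂γ₂(μ) = τ²ε²p(x). Hence
$$D_{\rm KL}(q_x\|\gamma_2)=-\log(2\pi e\varepsilon^2p(x))+2\log(1/\tau)+O(\varepsilon^2).$$
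The integrand of (1) is therefore at most Cε+2log(1/τ).

On the cells, μ carries p to γ₂. The perimeter bound then gives Pr(r<t) ≤ Ct log(1/ε) for t ≤ 1. Thus
$$\int_{\bigcup\Omega_i}p\log(1/\tau)=\int_0^w\Pr(r<t)\,\frac{dt}t\le Cw\log(1/\varepsilon).$$

**Step 3: The remaining points.** Let μ(x) be the point of Z\* with f(μ(x)) = x, and take σ₁ = σ₂ = ε². This point is at distance at least ε/4 from ∂Z\*, so z leaves Z\* with probability at most $e^{-c/\varepsilon^2}$. On Z\*, the decoder has Lipschitz constant O(1/ε). So the squared error has mean O(ε²), and the KL term is O(log(1/ε)). These points contribute O(ε log(1/ε)) to (1).

Adding the contributions gives 𝒢 ≤ Cε log^{3/2}(1/ε). ∎
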